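# A Sharp Initialization Threshold for Local Convergence in Two Layer Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax unit is a basic component of large language models (LLMs), and regression problems built from it are used to study their training. Li, Song, Wang, and Yin analyzed a two-layer regression problem in which a softmax layer is followed by a general activation. Their local convergence guarantee needs an initial point with $M\|x_0-x^*\|\le 0.1\,l$. Here $M$ is the Lipschitz constant of the Hessian, and $l$ lower bounds the Hessian at the minimizer $x^*$. Classical results allow any constant below $2/3$ for Newton's method and any constant below $2$ for gradient descent.

In this paper, we ask how far the constant can be raised by any algorithm. We prove that there is a sharp threshold $c^*$, given by a variational problem in three dimensions, and that $2.157<c^*<1+\sqrt2$. For every constant below $c^*$, $O(\log d+\log\log(1/\epsilon))$ gradient and Hessian evaluations suffice in dimension $d$, whatever the condition number. For every constant above $c^*$, $e^{\Omega(d)}$ evaluations are necessary. Under the planted clique hypothesis, the problem above $c^*$ is also hard for explicitly given two-layer regression losses with a sigmoid activation and a constant number of outputs.

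## 1 Introduction

Attention layers in LLMs turn scores into weights through the softmax function. Deng, Li, and Song isolated this step as a regression problem.

**Definition 1.1** (Softmax regression [DLS23]). For $A_1\in\mathbb R^{n\times d}$, let
$$f(x):=\langle\exp(A_1x),\mathbf 1_n\rangle^{-1}\exp(A_1x).$$
Given $b\in\mathbb R^n$, the task is to minimize $\|f(x)-b\|^2$.

Li, Song, Wang, and Yin placed a second layer on top of the softmax.

**Definition 1.2** (Two-layer regression [LSWY23]). Let $A_2\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $W$ be diagonal, and let $h$ act entrywise. The task is to minimize
$$L_{\rm tot}(x):=\tfrac12\|h(A_2f(x))-b\|^2+\tfrac12\|WA_1x\|^2 .$$

They apply a local convergence theorem at the minimizer of this loss. The hypothesis of that theorem [LSWY23, Definition 6.1], applied at a global minimizer, is the case $c=0.1$ of the next definition.

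**Definition 1.3** ($c$-warm instance). Let $L:\mathbb R^d\to\mathbb R$, $x_0\in\mathbb R^d$ and $l,M>0$. The instance $(L,x_0,l,M)$ is *$c$-warm* if

- $\nabla^2L$ is $M$-Lipschitz on $\mathbb R^d$;
- $L$ has a global minimizer $x^*$ with $\nabla^2L(x^*)\succeq lI$;
- $M\|x_0-x^*\|\le c\,l$.

An *$\epsilon$-solution* is a point $x$ with $L(x)\le L(x^*)+\epsilon\, l^3/M^2$.

### 1.1 Our Motivations and Results

The main theorem of [LSWY23] assumes both a warm start and weights $W$ large enough to make the loss convex. A warm start matters most when convexity is absent, so we study that assumption alone.

The admissible initial distance is $c\,l/M$. It can be enlarged by estimating $M$ more tightly or by raising $c$. We identify the limit of these improvements.

**Theorem 1.4** (Informal version of Theorem 7.1). There is a universal constant $c^*\in(2.157,\,1+\sqrt2)$ with the following properties.

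- If $c<c^*$, every $c$-warm instance can be solved to accuracy $\epsilon$, with probability $1-\delta$, using $O(\log(d/\delta)+\log\log(1/\epsilon))$ second-order queries and eigendecompositions.
- If $c>c^*$, every randomized algorithm needs $e^{\Omega(d)}$ queries to reach constant accuracy.
- If $c>c^*$ and planted clique is hard, no polynomial time algorithm reaches constant accuracy on $c$-warm instances of Definition 1.2.

The threshold lies strictly between two natural candidates.

- At distance $2l/M$ from $x^*$, a second critical point can appear. The origin is one for $-t^2/2+|t|^3/6$, and gradient descent stalls there. Our algorithm works beyond this radius.
- Only at distance $(1+\sqrt2)\,l/M$ can a second critical point with positive semidefinite Hessian appear (Remark A.1). The problem becomes hard before this radius.

Both directions come from one object, which we call a *hidden well*. This is a function whose first two derivatives, on the hyperplane through $x_0$ orthogonal to $x^*-x_0$, agree with those of a radial function. If a hidden well exists for a given $c$, we turn it into a hard instance. If none exists, convex separation yields a linear test that detects the direction of $x^*$, and matrix multiplicative weights turns the test into an algorithm.

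We do not have a closed form for $c^*$. The constants in our algorithm depend on $c$ through a compactness argument. The algorithm uses exact Hessians, so we do not claim input sparsity time.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines $c^*$. Section 4 bounds $c^*$ and derives the linear test. Section 5 develops the algorithm, and Section 6 presents the hard instances. Section 7 proves the main theorem, and Section 8 concludes.

## 2 Related Work

**Softmax regression.** Approximate Newton methods were analyzed for exponential regression in [LSZ23], for softmax regression in [DLS23], and for two-layer models in [DSX23, LSWY23]. These works prove upper bounds from a good initial point. Our hard instance uses the layer order of [LSWY23]: the softmax supplies polynomials, and the outer activation exponentiates them.

**Radius of local convergence.** The sharp radius for Newton's method is $2l/(3M)$ [Rhe78, TW79]. Gradient descent converges from any distance below $2l/M$, at a rate depending on the condition number [Nes04, Theorem 1.2.4]. The same constant $2$ is the sharp radius for uniqueness of the critical point [Wan00]. It is the largest constant we know of in earlier algorithmic guarantees. These results concern particular iterations, whereas our threshold concerns all algorithms.

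**Lower bounds for nonconvex optimization.** Hiding a minimizer in a region that queries miss is a classical idea [NY83]. Concealing a direction by concentration near an equator is used in [JLGJ18]. Recent lower bounds treat stationary points under higher-order smoothness [Zho26] and under uniform nondegeneracy [SZZ26]. They do not address the initialization constant. Our main new point is a converse: whenever this kind of hiding is impossible, there is a fast algorithm.

**Tools.** Matrix multiplicative weights is due to [TRW05, AK07]. The parity tensor and its link to planted clique are due to Frieze and Kannan [FK08], with extensions in [BV09].

## 3 Preliminary

Section 3.1 defines the threshold, and Section 3.2 collects basic facts.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $M(L)$ for the Lipschitz constant of $\nabla^2L$. We put $\|E\|_{C^k}:=\max_{j\le k}\sup_x\|D^jE(x)\|$. A function is *radial* on a set if it depends only on $\|x\|$ there. A *query* at $x$ returns $L(x)$, $\nabla L(x)$ and $\nabla^2L(x)$. Constants may depend on $c$, but never on $d$ or on the instance.

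### 3.1 Definition

**Definition 3.1** (Well). A function $F:\mathbb R^3\to\mathbb R$ is *axial* if it is invariant under the orthogonal maps that fix $e_1$. A *well* is an axial $C^2$ function with $M(F)<\infty$, together with a global minimizer $re_1$, $r>0$, such that $l(F):=\lambda_{\min}(\nabla^2F(re_1))>0$. Its *ratio* is $r\,M(F)/l(F)$.

The ratio is unchanged by rescaling the argument or the value of $F$.

**Definition 3.2** (Hidden well and threshold). For axial $F$ and $\rho\ge0$, define the *signals*
$$\mathsf a_F(\rho):=\partial_1F(\rho e_2),\qquad \mathsf b_F(\rho):=\partial_1^2F(\rho e_2)-\partial_3^2F(\rho e_2).$$
A well is *hidden* if both signals vanish for all $\rho$. We define $c^*$ as the infimum of the ratios of hidden wells.

**Definition 3.3** (Lift). For axial $F$, $d\ge3$ and a unit vector $u\in\mathbb R^d$, let
$$F_u(x):=F\big(\langle u,x\rangle,\ \|x-\langle u,x\rangle u\|,\ 0\big).$$

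### 3.2 Basic Facts

We use Banach's theorem [Ban38]: a symmetric trilinear form $T$ on a Euclidean space has norm $\max_{\|w\|=1}|T[w,w,w]|$.

**Fact 3.4.** A continuous function $L$ is $C^2$ with $M(L)\le M$ if and only if, for all $x$ and $w$,
$$|L(x+3w)-3L(x+2w)+3L(x+w)-L(x)|\le M\|w\|^3 .$$
In particular, $M(F_u)\le M(F)$.

*Proof.* Necessity follows by integrating along the line. For sufficiency, mollify $L$. The inequality is preserved, so Banach's theorem bounds the third derivative of each mollification by $M$. The Arzelà–Ascoli theorem then gives the claim for $L$.

Finally, every line lies in a three-dimensional subspace containing $u$, and on that subspace $F_u$ is an isometric copy of $F$. ∎

**Fact 3.5** (Stability). Let $F$ be a compactly supported well with unique minimizer $e_1$, and let $0<\xi<l(F)$. There is $\xi'>0$, independent of $d$ and $u$, with the following property. Suppose $L=F_u+E+\kappa\|x\|^2$, where $\|E\|_{C^2}\le\xi'$ and $0\le\kappa\le\xi'$. Then

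- $L$ has a unique minimizer $x^*$, and $\nabla^2L(x^*)\succeq(l(F)-\xi)I$;
- every $x$ with $L(x)\le L(x^*)+\xi'$ satisfies $\|x-u\|\le\xi$.

*Proof.* Take a ball around $u$ of radius $\varrho\le\xi$ with $M(F)\varrho\le\xi/2$. Outside it, $F_u\ge F_u(u)+\Gamma$ for some $\Gamma>0$ that depends only on $F$ and $\varrho$. Put $\xi':=\min\{\xi/2,\Gamma/5\}$. Then $L>L(u)+\xi'$ outside the ball, and $\nabla^2L\succeq(l(F)-\xi)I$ inside it. ∎

**Fact 3.6** (Matrix multiplicative weights [TRW05, AK07]). Let $G_1,\dots,G_T$ be symmetric $d\times d$ matrices of norm at most $C$, and let $0<\theta\le1/C$. Let $\Sigma_t$ be $\exp(\theta\sum_{s<t}G_s)$ divided by its trace. Then every unit vector $u$ satisfies
$$\sum_{t=1}^T\big(u^\top G_tu-\operatorname{tr}(\Sigma_tG_t)\big)\le\theta C^2T+\frac{\ln d}{\theta}.$$

## 4 Threshold Properties

Section 4.1 locates $c^*$. Section 4.2 shows that below $c^*$ one linear test detects every well.

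### 4.1 Bounds on the Threshold

**Lemma 4.1.** We have $2.157<c^*<1+\sqrt2$.

The proof is in Appendix A.

### 4.2 A Linear Test Below the Threshold

From here through Section 5, fix $c\in[2,c^*)$. In particular $c<2.5$.

**Definition 4.2.** A point $p$ is an *$\eta$-minimizer* of $L$ if

- $L\ge L(p)-\eta$ everywhere;
- $\|\nabla L(p)\|\le\eta$;
- $\nabla^2L(p)\succeq(1-\eta)I$.

Let $\mathcal K_\eta$ be the set of axial $F$ with $M(F)\le1+\eta$ for which $ce_1$ is an $\eta$-minimizer. This set is convex.

**Lemma 4.3.** There are $\eta\in(0,1)$, radii $\rho_1,\dots,\rho_k\ge0$ and real numbers $\mu_j,\lambda_j$ such that
$$\sum_{j=1}^k\big(\mu_j\,\mathsf a_F(\rho_j)+\lambda_j\,\mathsf b_F(\rho_j)\big)\ge1\qquad\text{for all }F\in\mathcal K_\eta .$$

*Proof.* Enumerate the nonnegative rationals as $\rho_1=0,\rho_2,\dots$. Suppose that for every $k\ge2$ some $F_k\in\mathcal K_{1/k}$ has both signals smaller than $1/k$ in absolute value at $\rho_1,\dots,\rho_k$. Normalize $F_k(0)=0$.

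By symmetry, $\nabla F_k(0)=\mathsf a_{F_k}(0)e_1$ and $\nabla^2F_k(0)=\operatorname{diag}(q,q',q')$, where $|q-q'|<1/k$. Taylor's theorem gives
$$|\partial_1F_k(ce_1)-\mathsf a_{F_k}(0)-cq|\le c^2,$$
so $q$ and $q'$ are bounded.

By Arzelà–Ascoli, a subsequence converges in $C^2$ on compact sets. The limit is a hidden well of ratio at most $c$, which contradicts $c<c^*$.

Hence, for some $k$, the signal vectors of $\mathcal K_{1/k}$ form a convex subset of $\mathbb R^{2k}$ that misses the cube $(-1/k,1/k)^{2k}$. A separating linear functional, suitably scaled, proves the claim with $\eta=1/k$. ∎

## 5 Shrinking the Distance to the Minimizer

Section 5.1 runs the test in high dimension. Section 5.2 uses it to find a direction correlated with the minimizer. Section 5.3 removes the dependence on the condition number.

### 5.1 The Test Under Gaussian Sampling

Using the constants of Lemma 4.3, define
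$$g(v):=\sum_j\mu_j\nabla L(\rho_jv),\qquad G(v):=\sum_j\lambda_j\nabla^2L(\rho_jv).$$
Computing both takes $k=O(1)$ queries.

**Lemma 5.1.** If the following conditions hold

- $M(L)\le1$, and $cu$ is an $\eta$-minimizer of $L$ for a unit vector $u$;
- $\Sigma\succeq0$, $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le\eta/2$;

then, for $v\sim N(0,\Sigma)$,
$$\mathbb E\big[\langle g(v),u\rangle+u^\top G(v)u-\operatorname{tr}(\Sigma G(v))\big]\ge1 .$$

*Proof.* Let $v'$ be an independent copy of $v$, and put
$$F(x):=\mathbb E\,L(x_1u+x_2v+x_3v').$$
This function is axial. We may differentiate twice under the expectation, because $L$ and its first two derivatives grow polynomially.

For a unit vector $w\in\mathbb R^3$, the vector $Y:=w_1u+w_2v+w_3v'$ has the law of $au+\sigma v$ with $a^2+\sigma^2=1$. Thus $\mathbb E\|Y\|^2=1$ and
$$\operatorname{Var}\|Y\|^2=4a^2\sigma^2\,u^\top\Sigma u+2\sigma^4\operatorname{tr}\Sigma^2\le2\|\Sigma\|\le\eta .$$
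It follows that $\mathbb E\|Y\|^3\le(1+\eta)^{3/4}$. By Fact 3.4, $M(F)\le1+\eta$.

Next, $F(ce_1)=L(cu)$ and $\nabla F(ce_1)=\langle\nabla L(cu),u\rangle e_1$. Also,
$$w^\top\nabla^2F(ce_1)w=\mathbb E\,Y^\top\nabla^2L(cu)Y\ge1-\eta .$$
Hence $F\in\mathcal K_\eta$. Its signals are
$$\mathsf a_F(\rho)=\mathbb E\langle\nabla L(\rho v),u\rangle,\qquad \mathsf b_F(\rho)=\mathbb E\big[u^\top\nabla^2L(\rho v)u-\operatorname{tr}(\Sigma\nabla^2L(\rho v))\big].$$
The claim now follows from Lemma 4.3. ∎

### 5.2 Finding a Correlated Direction

The constants $B$ and $\theta$, and the number of rounds $T$, are chosen in the proof below.

> **Procedure Directions$(L,\delta)$**
>
> 1. For $t=1,\dots,T$, form $\Sigma_t$ from $G_1,\dots,G_{t-1}$ as in Fact 3.6.
>    - If $\|\Sigma_t\|>\eta/2$, take a top unit eigenvector $w$ of $\Sigma_t$. Set $V_t:=(2/\eta)ww^\top$, $G_t:=-V_t$ and $g_t:=0$.
>    - Otherwise set $V_t:=0$ and draw $v\sim N(0,\Sigma_t)$. Set $(g_t,G_t):=(g(v),G(v))$ if $\|v\|\le B$, and $(g_t,G_t):=(0,0)$ if not.
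> 2. Let $\bar g$ and $\bar V$ be the averages of the $g_t$ and the $V_t$.
> 3. Return $\bar g/\|\bar g\|$ if $\bar g\ne0$. From an orthonormal eigenbasis of $\bar V$, also return both signs of each vector with eigenvalue at least $0.05$.

Since $\operatorname{tr}\bar V\le2/\eta$, the procedure always returns $O(1)$ vectors.

**Lemma 5.2.** If the following conditions hold

- $M(L)\le1$, and $cu$ is an $\eta$-minimizer of $L$ for a unit vector $u$;
- $\|\nabla^2L(0)\|\le K+3$ for a constant $K$;

then there is a constant $\omega>0$ such that, with $T=O(\log(d/\delta))$ and with probability $1-\delta$, some returned vector $w$ satisfies $\langle w,u\rangle\ge\omega$.

*Proof.* The hypotheses bound $\nabla L(0)$ and $\nabla^2L(0)$ by constants. Therefore $\|g(v)\|+\|G(v)\|=O(1+\|v\|^2)$. Since $\mathbb E\|v\|^4\le3$, truncation at $\|v\|=B$ changes the expectation in Lemma 5.1 by $O(B^{-2})$. Fix $B$ so that this change is at most $1/2$. Then all $g_t$, $G_t$ and $V_t$ have norm at most some constant $C\ge1$.

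Define
$$Z_t:=\langle g_t,u\rangle+u^\top V_tu+u^\top G_tu-\operatorname{tr}(\Sigma_tG_t).$$
In a round of the first kind, $Z_t=(2/\eta)\|\Sigma_t\|>1$. In a round of the second kind, the conditional mean of $Z_t$ is at least $1/2$.

Take $\theta:=0.1/C^2$, and let $T$ be a large constant times $\log(d/\delta)$. By Azuma's inequality, the average of the $Z_t$ is at least $0.4$ with probability $1-\delta$. By Fact 3.6, the last two terms of $Z_t$ contribute at most $0.2$ to this average. Hence
$$\langle\bar g,u\rangle+u^\top\bar Vu\ge0.2 .$$

If $\langle\bar g,u\rangle\ge0.1$, then $\bar g/\|\bar g\|$ has inner product at least $0.1/C$ with $u$.

Otherwise $u^\top\bar Vu\ge0.1$. The eigenvalues below $0.05$ contribute at most $0.05$, and the others sum to at most $2/\eta$. So some returned eigenvector has $\langle w,u\rangle\ge\sqrt{\eta/40}$. ∎

### 5.3 Removing the Condition Number

A Newton step locates $x^*$ along the directions of large curvature. We search only in the remaining directions. Let $K\ge64$ be a constant that is large in terms of $\eta$.

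> **Procedure Shrink$(L,\delta)$**
>
> 1. Let $H:=\nabla^2L(0)$. Let $S$ be the span of its eigenvectors with eigenvalue above $K$, and let $\Pi$ be the projection onto $S^\perp$.
> 2. Let $z\in S$ solve $Hz=-(I-\Pi)\nabla L(0)$.
> 3. If $S^\perp\ne\{0\}$, run Directions on $\tilde L(y):=L(z+y)$, $y\in S^\perp$.
> 4. Return $z$, and return $\omega w$ for every direction $w$ found.

**Lemma 5.3.** If the following conditions hold

- $M(L)\le1$;
- $L$ has a global minimizer $x^*$ with $\nabla^2L(x^*)\succeq I$ and $\|x^*\|\le c$;

then, with probability $1-\delta$, Shrink returns a point within $(1-\tau)c$ of $x^*$. Here $\tau\in(0,1)$ is a constant.

*Proof.* Put $y^*:=\Pi x^*$, $e:=z-(I-\Pi)x^*\in S$ and $\sigma:=K^{-3/2}$. Taylor's theorem gives $\|\nabla L(0)+Hx^*\|\le c^2/2\le4$. Therefore
$$\|He\|\le4,\qquad\|e\|\le4/K,\qquad e^\top He\le16/K .$$
Also $H\succeq(1-c)I$, so $\|H\Pi\|\le K$.

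**Case 1: $\|y^*\|\le c-\sigma$.** Then
$$\|z-x^*\|^2=\|y^*\|^2+\|e\|^2\le c^2-3\sigma+16K^{-2}\le c^2-\sigma,$$
where the second step uses $c\ge2$ and the last step uses $K\ge64$.

**Case 2: $\|y^*\|>c-\sigma$.** Let $u:=y^*/\|y^*\|$ and $e':=cu-y^*\in S^\perp$. Then $\|e'\|\le\sigma$, and the point $p:=z+cu=x^*+e+e'$ is within $5/K$ of $x^*$.

On the segment from $x^*$ to $p$, the Hessian is within $3$ of $H$. Expanding around $x^*$ gives
$$\|\Pi\nabla L(p)\|\le K\sigma+\frac{15}{K},\qquad L(p)-L(x^*)\le\frac12\Big(\frac{16}{K}+K\sigma^2+\frac{75}{K^2}\Big).$$
Moreover, $\nabla^2L(p)\succeq(1-5/K)I$. So for large $K$, the point $cu$ is an $\eta$-minimizer of $\tilde L$. Since $\|z\|\le3$, we also have $\|\nabla^2\tilde L(0)\|\le K+3$.

By Lemma 5.2, with probability $1-\delta$ some returned $w\in S^\perp$ satisfies $\langle w,x^*\rangle\ge\omega\|y^*\|\ge\omega$. For this vector, $\|\omega w-x^*\|^2\le c^2-\omega^2$. ∎

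## 6 Hard Instances

Section 6.1 puts hidden wells in a convenient form. Section 6.2 realizes them as two-layer regression losses.

### 6.1 Smooth Hidden Wells

**Lemma 6.1.** For every $c>c^*$, there is a well $F$ of ratio less than $c$ such that

- $F$ is $C^\infty$ and compactly supported, and $e_1$ is its unique minimizer;
- $F$ is radial on $\{x_1\le\eta_0\}$ for some $\eta_0\in(0,1/2)$.

The proof is in Appendix B.

### 6.2 Two-Layer Instances

**Lemma 6.2.** For every $c>c^*$, there are positive constants $m,l,M,\xi_0,\epsilon_0$ and a polynomial time map with the following properties. The map sends a rational cubic form $P$ on $\mathbb R^d$ to an instance of Definition 1.2 with $m$ outputs, $n=(2d+1)^3$, $W=I$ and $h(y)=1/(1+e^{-y})$. If the following conditions hold

- $d$ is sufficiently large;
- for some unit vector $u$, we have $|P(x)-\langle u,x\rangle^3|\le\xi_0\|x\|^3$ for all $x$;

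then $(L_{\rm tot},0,l,M)$ is $c$-warm, and every $\epsilon_0$-solution is within $0.01$ of $u$.

We obtain such cubic forms from a standard hardness assumption.

**Hypothesis 6.3** (Planted clique [Jer92, Kuc95]). Plant a clique on a uniformly random set $S$ of $p=\lceil d^{1/5}\rceil^2$ vertices of $G(d,1/2)$. No randomized polynomial time algorithm recovers $S$ with probability at least $1/2$ for all large $d$.

**Lemma 6.4.** Let $E$ be the $\pm1$ adjacency matrix of this graph, and let $u:=\mathbf 1_S/\sqrt p$. Define
$$P(x):=p^{-3/2}\sum_{i,j,k\text{ distinct}}E_{ij}E_{jk}E_{ki}\,x_ix_jx_k .$$
With probability $1-o(1)$, we have

- **Part 1.** $\max_{\|x\|=1}|P(x)-\langle u,x\rangle^3|=o(1)$.
- **Part 2.** $S$ can be computed in polynomial time from any point within $0.01$ of $u$.

Both lemmas are proved in Appendix C.

## 7 Main Results

We now combine the algorithm and the hard instances.

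> **Algorithm 1** (for $2\le c<c^*$)
>
> 1. Replace $L$ by $x\mapsto M^2l^{-3}L(x_0+lx/M)$, so that $l=M=1$ and $x_0=0$.
> 2. Set $\mathcal X:=\{0\}$. Let $J$ be the least integer with $(1-\tau)^Jc\le0.1$.
> 3. For $i=0,\dots,J-1$, let $\lambda:=(1-\tau)^{-i}$. For each $x\in\mathcal X$, run Shrink on $y\mapsto\lambda^3L(x+y/\lambda)$ with failure probability $\delta/J$. Replace $x$ by the points $x+y/\lambda$ for all returned $y$.
> 4. Move each point of $\mathcal X$ by $O(\log\log(1/\epsilon))$ Newton steps, stopping early at a singular Hessian.
> 5. Output the point of $\mathcal X$ with the least loss, in the original coordinates.

**Theorem 7.1** (Formal version of Theorem 1.4). The constant of Definition 3.2 satisfies $2.157<c^*<1+\sqrt2$. For each fixed $c$, the following hold.

- **Part 1.** Let $c<c^*$ and $\epsilon,\delta\in(0,0.1)$. On every $c$-warm instance, Algorithm 1, run with the constant $\max\{c,2\}$, uses
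$$O(\log(d/\delta)+\log\log(1/\epsilon))$$
queries and $d\times d$ matrix operations, including eigendecompositions. With probability $1-\delta$, it outputs an $\epsilon$-solution, and its final list of $O(1)$ points contains one within $\epsilon l/M$ of $x^*$.
- **Part 2.** Let $c>c^*$. There is $\epsilon_0>0$ such that any randomized algorithm that finds an $\epsilon_0$-solution of every $c$-warm instance with probability $2/3$ needs $e^{\Omega(d)}$ queries. This holds even if $L$ is smooth and a query returns all derivatives.
- **Part 3.** Let $c>c^*$ and assume Hypothesis 6.3. There is $\epsilon_0>0$ such that no randomized polynomial time algorithm, given $A_1$, $A_2$ and $b$, finds an $\epsilon_0$-solution of every $c$-warm two-layer regression instance with probability $2/3$. This holds even for the sigmoid activation, $W=I$ and $m=O(1)$.

*Proof.* The bounds on $c^*$ are Lemma 4.1.

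**Proof of Part 1.**

- *Progress.* Suppose that $x\in\mathcal X$ is within $(1-\tau)^ic$ of $x^*$ before stage $i$. The rescaling in Step 3 preserves $M(L)$ and multiplies Hessians by $\lambda\ge1$, so Lemma 5.3 applies. By a union bound, with probability $1-\delta$ some point is within $0.1$ of $x^*$ after $J$ stages.
- *Cost.* We have $J=O(1)$. On any input, Shrink returns $O(1)$ points and makes $O(\log(d/\delta))$ queries.
- *Newton steps.* From distance $r\le0.1$, a Newton step $x\mapsto x_+$ gives $\|x_+-x^*\|\le r^2/(2(1-r))\le r^2$. So $O(\log\log(1/\epsilon))$ steps reach distance $\epsilon$.
- *Loss.* Such a step also gives $\|\nabla L(x_+)\|\le\|x_+-x\|^2/2\le1$. The loss is convex within distance $1$ of $x^*$, so $L(x_+)-L(x^*)\le\|x_+-x^*\|$.

**Proof of Part 2.** Take $F$ from Lemma 6.1, supported in the ball of radius $R_0\ge2$. Let $u$ be a uniformly random unit vector. By Fact 3.4, the instance $(F_u,0,l(F),M(F))$ is $c$-warm.

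On the open set
$$\mathcal U:=\{x:\langle u,x\rangle<\eta_0\}\cup\{x:\|x\|>R_0\},$$
the loss equals $\psi(x):=F(\|x\|e_2)$, which does not depend on $u$. For a small constant $\epsilon_0$, this set contains no $\epsilon_0$-solution. By the spherical cap bound, a fixed point lies outside $\mathcal U$ with probability at most $\exp(-d\eta_0^2/(2R_0^2))$.

Fix the random choices of an algorithm that makes at most $N$ queries, and run it on $\psi$. If its queries and its output all lie in $\mathcal U$, then it behaves identically on $F_u$ and fails. Its success probability is therefore at most
$$(N+1)\exp(-d\eta_0^2/(2R_0^2)).$$

**Proof of Part 3.** Given the graph, form $P$ as in Lemma 6.4 and apply Lemma 6.2. With probability $1-o(1)$, the resulting instance is $c$-warm and any $\epsilon_0$-solution reveals $S$. A polynomial time solver would thus recover $S$ with probability $2/3-o(1)$, contradicting Hypothesis 6.3. ∎

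## 8 Conclusion

We studied the initialization condition used for two-layer nonlinear regression in [LSWY23]. Its constant $0.1$ can be replaced by any number below $c^*$, at the cost of $O(\log d)$ additional queries. It cannot be replaced by any number above $c^*$, even if the Lipschitz constant of the Hessian is known exactly. Two questions remain open: the numerical value of $c^*$, and whether the factor $\log d$ is necessary.

# Appendix

**Roadmap.** Appendix A proves Lemma 4.1. Appendix B proves Lemma 6.1. Appendix C proves Lemmas 6.2 and 6.4.

## A Bounds on the Threshold

### A.1 Lower Bound

First let $F$ be smooth and axial, with $M(F)\le M$. Put
$$A(t):=F(te_1),\qquad B(t):=\partial_3^2F(te_1),\qquad \alpha:=A''',\qquad\beta:=B'.$$
Since $F$ is even in $x_3$, its third derivative at $te_1$ in the direction $(1,0,\sigma)$ is $\alpha+3\sigma^2\beta$. Hence
$$|\alpha+3\sigma^2\beta|\le M(1+\sigma^2)^{3/2}.\tag{1}$$

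Let $\theta:=3/20$ and $p:=t-\theta$. For $p\le\theta/9$, Eq. (1) with $\sigma^2=3$ and with $\sigma=0$ gives
$$p\alpha+\theta\beta=\tfrac\theta9(\alpha+9\beta)-(\tfrac\theta9-p)\alpha\le M(\theta-p).$$
For $p>\theta/9$, Eq. (1) with $\sigma^2=\theta/(3p)$ gives
$$p\alpha+\theta\beta\le Mp\Big(1+\frac{\theta}{3p}\Big)^{3/2}\le M\Big(p+\frac\theta2+\frac{\theta^2}{24p}\Big).$$

Integrate these bounds over $t\in[0,1]$, using integration by parts on the left:
$$(1-\theta)A''(1)+\theta B(1)+\theta\big(A''(0)-B(0)\big)-A'(1)+A'(0)\le M\Big(\frac{13}{360}+\frac{13}{36}+\frac1{16}+\frac{3\ln51}{3200}\Big).$$
The bracket on the right is less than $0.4635$. By mollification with a radial kernel, the inequality extends to every axial $F$ with $M(F)\le M$.

Now let $F$ be a hidden well, scaled so that its minimizer is $e_1$. Then $A'(0)=A'(1)=0$ and $A''(0)=B(0)$, so the left side is at least $l(F)$. The ratio of $F$ is therefore at least $1/0.4635>2.157$. ∎

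### A.2 Upper Bound

We perturb a well of ratio $1+\sqrt2$ that is constant outside the unit ball around $e_1$. Put
$$r:=\|x-e_1\|,\qquad\nu:=1-\frac{1-x_1}{r}\in[0,2].$$
Then $\nu$ is constant on rays from $e_1$, and $\|x\|^2=(r-1)^2+2r\nu$.

**Step 1: The profile.** For small $\gamma\ge0$, let $s:=\sqrt{1/2+\gamma}$ and
$$\ell:=2s-1-\gamma=(\sqrt2-1)(1+\gamma)+O(\gamma^2).$$
Define $\phi=\phi_\gamma$ by $\phi'(0)=0$, $\phi(1)=0$ and
$$\phi''(r)=\begin{cases}\ell-r,&0\le r\le s,\\ \ell-2s+r,&s\le r\le1,\\ -\gamma,&r\ge1.\end{cases}$$
The function $\phi''$ is continuous, and integration gives $\phi'(1)=0$. So $\phi(r)=-\gamma(r-1)^2/2$ for $r\ge1$. For $\gamma=0$, the function $\phi$ increases strictly on $[0,1]$.

Let $w$ be a unit vector whose component along $x-e_1$ is $a$. The third derivative of $\phi(r)$ in the direction $w$ is
$$\phi'''(r)\,a^3+3a(1-a^2)\,r^{-2}\int_0^rt\,\phi'''(t)\,dt .$$
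Its absolute value is at most
$$(3|a|-|a|^3)/2.\tag{2}$$
This bound is at most $1$, with equality only at $|a|=1$.

**Step 2: The correction.** Let $\psi$ be smooth, radial and compactly supported, with $\psi(x)=-\|x\|^2/2$ for $\|x\|\le2$. For a small $\nu_0>0$, take smooth cutoffs with values in $[0,1]$ such that

- $\chi_1(r)=0$ for $r\le1/4$, and $\chi_1(r)=1$ for $r\ge1/2$;
- $\chi_2(\nu)=1$ for $\nu\le\nu_0$, and $\chi_2(\nu)=0$ for $\nu\ge2\nu_0$;
- $\chi_3(r)=1$ for $r\le1$, and $\chi_3(r)=0$ for $r\ge1/(1-\nu_0)$.

Define
$$g:=\big(1-(1-\chi_1\chi_2)\chi_3\big)\big(\tfrac12(r-1)^2+\psi\big),\qquad F:=\phi_\gamma(r)+\gamma g .$$
The function $g$ is smooth and axial, has bounded third derivative, and does not depend on $\gamma$.

If $x_1\le0$, then $r(1-\nu)\ge1$. So $r\ge1$, and either $\nu\le\nu_0$ or $r\ge1/(1-\nu_0)$. In both cases $F=\gamma\psi$. Hence the signals of $F$ vanish.

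We also have $F=\gamma\psi$ for large $r$, so $F\to\phi_0(r)$ uniformly as $\gamma\to0$. For $r\le1/4$, $F=\phi_\gamma(r)$ increases with $r$. Thus, for small $\gamma$, $F$ is a hidden well with minimizer $e_1$ and $l(F)=\ell$.

**Step 3: The Lipschitz constant.** For $r>1$, we have $\|D^3F\|=O(\gamma)$.

For $r<1$, we have $g=-r\chi_1(r)\cdot\nu\chi_2(\nu)$. Fix $\nu_0$ so small that $|\partial_r^3g|\le1/4$ there. Then, for some constant $C$,
$$|D^3g[w,w,w]|\le\tfrac14+C\sqrt{1-a^2}.$$
If $C\sqrt{1-a^2}\le1/4$, then $|D^3F[w,w,w]|\le1+\gamma/2$. Otherwise the bound (2) is below $1$ by a fixed amount, and $|D^3F[w,w,w]|\le1$ for small $\gamma$.

Hence $M(F)\le1+\gamma/2$. For small $\gamma>0$, we conclude that
$$c^*\le\frac{1+\gamma/2}{\ell}=(1+\sqrt2)\big(1-\gamma/2+O(\gamma^2)\big)<1+\sqrt2 .\qquad∎$$

**Remark A.1.** Let $l=M=1$. Suppose a critical point with positive semidefinite Hessian lies at distance $r>0$ from $x^*$. Along the segment from $x^*$, the second derivative integrates to zero and is at least $\max\{1-t,\,t-r\}$. This forces $r>1$ and $\frac12-\frac14(r-1)^2\le0$, so $r\ge1+\sqrt2$.

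## B Smooth Hidden Wells

*Proof of Lemma 6.1.* Start with a hidden well $F$ of ratio less than $c$ and minimizer $e_1$. We modify it five times. Each step keeps $F$ axial and increases the ratio by an arbitrarily small amount.

**Step 1: Radial on a half-space.** Let $\psi(x):=F(\|x\|e_2)$. On each plane through the origin, $\psi$ is a copy of $F|_{x_1=0}$. So $M(\psi)\le M(F)$ by Fact 3.4.

The functions $F$ and $\psi$ agree on the plane $x_1=0$. Since $\mathsf a_F=0$, their first derivatives and mixed second derivatives agree there too. Since $\mathsf b_F=0$, at each point $\rho e_2$ we have
$$\partial_1^2F=\partial_3^2F=\partial_3^2\psi=\partial_1^2\psi .$$
By axial symmetry, the two functions agree to second order on the whole plane.

Replace $F$ by $\psi$ on $\{x_1<0\}$. The result is $C^2$, takes no new values, and has no larger $M(F)$.

**Step 2: A unique minimizer.** Take a smooth nonnegative axial bump, supported within $1/2$ of $e_1$, with its unique maximum at $e_1$. Subtract a small multiple of it from $F$. Now $e_1$ is the unique minimizer, and $F-F(e_1)$ is bounded below by a positive constant outside the bump. Add a constant so that $F(e_1)<0$.

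**Step 3: Cutoffs at zero and infinity.** Let $Q$ be the second-order Taylor polynomial of $F$ at $0$. It is radial, by Step 1.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. For large $N$, put $\chi_\pm(x):=\chi(\pm N^{-1}\ln\|x\|)$. Replace $F$ by
$$F-\chi_-\cdot(F-Q)-\chi_+F .$$

For $1\le j\le3$, we have $\|D^j\chi_\pm\|=O(\|x\|^{-j}/N)$. For $0\le j\le 2$, we have $\|D^j(F-Q)\|=O(\|x\|^{3-j})$ everywhere, and $\|D^jF\|=O(\|x\|^{3-j})$ for $\|x\|\ge1$. So, almost everywhere, the new third derivative is
$$(1-\chi_--\chi_+)D^3F+O(1/N).$$

The modified values are either close to $F(0)$ or lie between $0$ and an old value outside the bump. Hence $e_1$ remains the unique minimizer. The function is now compactly supported, and it is radial on $\{x_1\le0\}\cup\{\|x\|\le r_0\}$ with $r_0:=e^{-2N}$.

**Step 4: Enlarging the half-space.** Let $\Phi_t$ be the flow of the vector field $x_1x-\|x\|^2e_1$. It preserves $\|x\|$, fixes the axis, and commutes with the axial symmetries. Along the flow, $s:=x_1/\|x\|$ satisfies $\dot s=-\|x\|(1-s^2)$.

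Put $\eta_1:=r_0\tanh(r_0t)$. Then $\Phi_t$ maps $\{\|x\|\ge r_0,\ x_1\le\eta_1\}$ into $\{x_1\le0\}$. So $F\circ\Phi_t$ is radial on $\{x_1\le\eta_1\}$.

As $t\to0$, $\Phi_t$ tends to the identity in $C^3$ on a ball containing the support of $F$. Replacing $F$ by $F\circ\Phi_t$ therefore increases the ratio by $O(t)$.

**Step 5: Smoothing.** Convolve with a smooth radial probability kernel of small radius, less than $\eta_1/2$. This does not increase $M(F)$, and the result is radial on $\{x_1\le\eta_1/2\}$.

By Fact 3.5, the minimizer stays unique and near $e_1$, and $l(F)$ decreases by an arbitrarily small amount. By uniqueness, the minimizer lies on the axis. Rescale so that it is $e_1$. ∎

## C Two-Layer Hard Instances

### C.1 Realizing a Hidden Well

*Proof of Lemma 6.2.* Take $F$ from Lemma 6.1. We construct an instance with
$$L_{\rm tot}=\text{const}+F_u+E+\kappa\|x\|^2,\tag{3}$$
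where $\|E\|_{C^3}$ and $\kappa\ge0$ are below any prescribed constant.

This suffices. We have $M(L_{\rm tot})\le M(F)+\|E\|_{C^3}$, and the ratio of $F$ is less than $c$. So Fact 3.5 gives the lemma, with rational $l$ slightly below $l(F)$ and rational $M$ slightly above $M(F)$.

**Step 1: Two features.** A smooth function of $(t,\rho)$ that is even in $\rho$ is a smooth function of $(t,\rho^2)$ [Whi43, Sch75]. So $F(t,\rho,0)=G(t,\rho^2)$ for some smooth $G$ on $\mathbb R^2$.

Let $\zeta$ be smooth, with $\zeta(t)=0$ for $t\le\eta_0/2$ and $\zeta(t)=1$ for $t\ge\eta_0$. Define
$$\Psi(p,q):=G(0,q)+\zeta(p^{1/3})\big(G(p^{1/3},q-p^{2/3})-G(0,q)\big).$$
This function is smooth. Because $F$ is radial on $\{x_1\le\eta_0\}$,
$$F_u(x)=\Psi(\langle u,x\rangle^3,\|x\|^2).$$
Since $F$ has compact support, we may multiply $\Psi$ by a cutoff without changing this identity. We thus assume that $\Psi$ is compactly supported in $\mathbb R\times(-1/2,\infty)$.

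**Step 2: A finite sum of exponentials.** The map
$$(p,q)\mapsto(e^{-q-q^2},\,e^{p-q-q^2})$$
is a diffeomorphism from $\mathbb R\times(-1/2,\infty)$ onto an open set. So $\Psi$ is the composition of this map with a smooth compactly supported function $\Xi$ on $\mathbb R^2$.

At $(p,q)=(\langle u,x\rangle^3,\|x\|^2)$, both coordinates of the map lie in $(0,1]$. As functions of $x$, their $C^3$ norms are bounded independently of $d$.

Approximate $\Xi$ in $C^3([0,1]^2)$ by a polynomial with rational coefficients. Up to a constant and an arbitrarily small $C^3$ error, $F_u$ then equals
$$\sum_{j=1}^m\gamma_j\exp\big(\beta_j\langle u,x\rangle^3-\alpha_j(\|x\|^2+\|x\|^4)\big).$$
Here $\alpha_j\ge1$ and $0\le\beta_j\le\alpha_j$ are integers. None of $m,\alpha_j,\beta_j,\gamma_j$ depends on $d$ or $u$.

By Banach's theorem, the $i$-th derivative of $P(x)-\langle u,x\rangle^3$ has norm at most $6\xi_0\|x\|^{3-i}$. The quartic term in the exponent dominates all such polynomial factors. So, for $\xi_0\le1$, we may replace the exponents by
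$$X_j(x):=\beta_jP(x)-\alpha_j(\|x\|^2+\|x\|^4)$$
at a further $C^3$ cost of $O(\xi_0)$. Note that $X_j\le0$, because $|P(x)|\le2\|x\|^3$.

**Step 3: The softmax layer.** Let $N:=2d+1$ and $\varepsilon:=d^{-C}$ for a large integer constant $C$. Let $A\in\mathbb R^{N\times d}$ have rows $\pm\varepsilon e_i$ and $0$. Let $s$ be the softmax of $Ax$, with entries $s_i^\pm$ and $s_0$.

With $Z:=\sum_i2(\cosh(\varepsilon x_i)-1)$, define
$$y_i:=\frac{N(s_i^+-s_i^-)}{2\varepsilon}=\frac{N\sinh(\varepsilon x_i)}{(N+Z)\,\varepsilon},\qquad q:=\frac{N(1-Ns_0)}{\varepsilon^2}=\frac{NZ}{(N+Z)\,\varepsilon^2},$$
and
$$Y_j:=\beta_jP(y)-\alpha_j(q+q^2).$$
We claim that $\|e^{Y_j}-e^{X_j}\|_{C^3}=o(1)$ as $d\to\infty$.

Write $y=\hat y(\varepsilon x)/\varepsilon$ and $q=\hat q(\varepsilon x)/\varepsilon^2$. The functions $\hat y$ and $\hat q$ do not depend on $\varepsilon$, and their $C^3$ norms are $\operatorname{poly}(d)$. At the origin, $\hat y(z)$ agrees with $z$ to first order, and $\hat q(z)$ agrees with $\|z\|^2$ to second order.

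- *The region $\|x\|\le d^2$.* By Taylor's theorem, $y-x$ and $q-\|x\|^2$ have $C^3$ norm at most $\varepsilon\operatorname{poly}(d)$ here. Since $X_j\le0$, the same holds for $e^{Y_j}-e^{X_j}$. This is $o(1)$ for large $C$.
- *The region $\|x\|\ge d^2$.* Here $Z\ge\varepsilon^2d^4$, so $q\ge d^4/2$. Also $\sum_i\sinh^2(\varepsilon x_i)\le Z+Z^2/4$, which gives $\|y\|^2\le Nq$. For large $d$, it follows that $|P(y)|\le2(Nq)^{3/2}\le q^2/2$, so $Y_j\le-d^8/8$. The first three derivatives of $Y_j$ are at most $\operatorname{poly}(d,1/\varepsilon)$. Hence $e^{Y_j}$ has $C^3$ norm $o(1)$ on this region, and so does $e^{X_j}$.

This proves the claim.

Let the rows of $A_1$ be the sums of all ordered triples of rows of $A$. Then $f(x)=s^{\otimes3}$. Each $Y_j$ is a polynomial of degree at most three in $s$, and the entries of $s$ sum to one. So for any integer $\Theta$, we can compute in polynomial time a rational matrix $A_2$ with
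$$(A_2f(x))_j=Y_j-\Theta .$$
The regularizer is $\frac12\|A_1x\|^2=3N^2\varepsilon^2\|x\|^2$, so $\kappa=o(1)$.

**Step 4: The sigmoid layer.** Let $b_j$ be the integer nearest to $-\gamma_je^\Theta$. We have
$$h(Y_j-\Theta)=\frac{e^{-\Theta}e^{Y_j}}{1+e^{-\Theta}e^{Y_j}},$$
and $\|e^{Y_j}\|_{C^3}=O(1)$ by Step 3. Therefore, in the $C^3$ norm,
$$\tfrac12\big(h(Y_j-\Theta)-b_j\big)^2=\tfrac12b_j^2+\gamma_je^{Y_j}+O(e^{-\Theta}).$$
Sum over $j$ and take $\Theta$ to be a large constant. This gives Eq. (3). ∎

### C.2 The Planted Clique Form

We use two published results.

- For $G(d,1/2)$, the form $\sum_{i,j,k\text{ distinct}}E_{ij}E_{jk}E_{ki}x_ix_jx_k$ is $O(\sqrt d\log^4d)$ on the unit sphere, with probability at least $1-1/d$ ([FK08], [BV09, Theorem 9]).
- A convex $1$-Lipschitz function of independent random signs exceeds its mean by $t$ with probability at most $Ce^{-t^2/C}$, for a universal constant $C$ [Tal95].

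*Proof of Lemma 6.4.*

**Proof of Part 1.** Write a unit vector as $x=y+z$, with $y$ supported on $S$ and $z$ supported off $S$. We split the sum $p^{3/2}P(x)$ by the number of indices in $S$.

*At most one index in $S$.* These terms use no planted edge. They sum to $T[z,z,z]+3T[y,z,z]$, where $T$ is the parity tensor of the graph before planting. By the first result and Banach's theorem, this is $O(\sqrt d\log^4d)$.

*Exactly two indices in $S$.* Let $B:=(E_{ki})_{k\notin S,\,i\in S}$. These terms sum to
$$3\sum_{k\notin S}z_k\big((By)_k^2-\|y\|^2\big),$$
which is at most $3(\|By\|_4^2+\sqrt d)$ in absolute value.

For a fixed unit vector $y$, the function $B\mapsto\|By\|_4$ is convex and $1$-Lipschitz, with mean at most $(3d)^{1/4}$. Apply the second result on a $1/2$-net of size at most $5^p$. With probability $1-o(1)$,
$$\max_{\|y\|\le1}\|By\|_4^2=O(\sqrt d+p).$$

*Three indices in $S$.* These terms sum to
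$$\Big(\sum_iy_i\Big)^3-3\|y\|^2\sum_iy_i+2\sum_iy_i^3=p^{3/2}\langle u,x\rangle^3+O(\sqrt p).$$

Since $p^{3/2}\ge d^{3/5}$, every error term is $o(p^{3/2})$.

**Proof of Part 2.** Given $x$ with $\|x-u\|\le0.01$, let $S':=\{i:x_i\ge1/(2\sqrt p)\}$. Then $|S'\triangle S|\le0.0004\,p$.

By Hoeffding's inequality, with probability $1-o(1)$ every vertex outside $S$ has at most $0.6p$ neighbors in $S$. On this event, $S$ is exactly the set of vertices with at least $0.8p$ neighbors in $S'$. ∎
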